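\documentclass[reqno,12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\FF}{\mathscr F}
\newcommand{\PP}{\mathscr P}
\newcommand{\QQ}{\mathscr Q}
\newcommand{\ET}{\mathsf{ET}}
\newcommand{\HK}{\mathsf{HK}}
\newcommand{\GHK}{\mathsf{GHK}}
\newcommand{\Hell}{\mathsf{Hell}}
\newcommand{\sfT}{\mathsf T}
\newcommand{\sfW}{\mathsf W}
\newcommand{\sfd}{\mathsf d}
\newcommand{\one}{\mathbf 1}
\renewcommand{\d}{\mathrm d}
\newcommand{\PART}[1]{\section*{\Large #1}\addcontentsline{toc}{part}{#1}}

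\title{Optimal sampling rates for the\\ Hellinger-Kantorovich distance\\
and a class of Entropy-Transport problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well an arbitrary probability measure on $[0,1]^d$ can be
recovered from $n$ independent samples in the Hellinger-Kantorovich distance
of Liero, Mielke and Savar\'e. The worst-case mean squared error of the
empirical measure is of order $n^{-4/(d+4)}$ for $d\le4$ and $n^{-2/d}$ for
$d\ge4$, and no estimator has a better order. For $d\le3$ this is polynomially
smaller than the bounds inherited from the Hellinger and Wasserstein distances.
We also find the sharp dependence on the length scale and, on $\R^d$, on the
moments.

These results come from one formula for Entropy-Transport problems with cost
$|x-y|^p$, where $p\ge1$ and $(p,d)\ne(1,2)$. It applies when the two marginals
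carry the same entropy and its marginal perspective function satisfies a
doubling condition. Pure transport is included: for $d=2p\ge3$ we remove the
logarithm from the Fournier-Guillin bound on the cube.
\end{abstract}

{\small\tableofcontents}

\section{Introduction}

This paper studies the approximation of a probability measure from a finite
sample, when the error is measured by the functionals introduced by Liero,
Mielke and Savar\'e in \cite{LMS}. Part I gives matching upper and lower bounds
for a class of \emph{Entropy-Transport problems} on a cube. Part II draws the
consequences for the \emph{Hellinger-Kantorovich distance}. They show how much
can be gained, in the worst case, over the comparison with the Hellinger and
Kantorovich-Wasserstein distances proved in \cite{LMS}.

Throughout, $\xi_1,\dots,\xi_n$ are independent points with law $\mu$, and
$\mu_n:=\frac1n\sum_i\delta_{\xi_i}$. An \emph{estimator} $\hat\mu$ is any
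measurable function of the sample with values in the finite nonnegative
measures $\cM(\R^d)$. We say that a loss $\mathsf L$ has \emph{optimal rate}
$r_n$ on a class $\cK$ of probability measures if
\begin{equation}\label{eq:rate}
 c\,r_n\le\inf_{\hat\mu}\sup_{\mu\in\cK}\E\,\mathsf L(\hat\mu,\mu)
 \le\sup_{\mu\in\cK}\E\,\mathsf L(\mu_n,\mu)\le C\,r_n,
\end{equation}
with constants $c,C>0$ that do not depend on $n$.

\paragraph{From Transport rates to Entropy-Transport rates.}
Let $X:=[0,1]^d$, $p\ge1$, and let $\sfT=\sfW_p^p$ be the optimal transport cost
for $|x-y|^p$. Fournier and Guillin \cite[Thm.~1]{FG} proved that for every
$\mu\in\cP(X)$
\begin{equation}\label{eq:FG}
 \E\,\sfT(\mu_n,\mu)\le C_{d,p}
 \begin{cases}
  n^{-1/2}&\text{if }d<2p,\\
  n^{-1/2}\log(1+n)&\text{if }d=2p,\\
  n^{-p/d}&\text{if }d>2p.
 \end{cases}
\end{equation}
The order $n^{-1/2}$ already occurs for two atoms, since the sampling error in
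their masses must be carried across the gap between them.

An Entropy-Transport problem may correct this error on the spot. Let
$F:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous with $F(1)=0$,
and put $F'_\infty:=\lim_{s\to\infty}F(s)/s$. Following \cite{LMS}, set
\begin{gather}
 \FF(\gamma|\mu):=\int F(\sigma)\,\d\mu+F'_\infty\,\gamma^\perp(\R^d),
 \qquad\gamma=\sigma\mu+\gamma^\perp,\quad\gamma^\perp\perp\mu,\notag\\
 \label{eq:ET}
 \ET(\nu,\mu):=\inf_{\gamma\in\cM(\R^d\times\R^d)}
 \Big\{\FF(\gamma_1|\nu)+\FF(\gamma_2|\mu)+\int|x-y|^p\,\d\gamma\Big\},
\end{gather}
where $\gamma_1,\gamma_2$ are the marginals of $\gamma$. The price of a
correction without motion is the \emph{marginal perspective function} at zero
cost,
\begin{equation}\label{eq:H}
 H(a,b):=\min_{\theta\ge0}\big(aF(\theta/a)+bF(\theta/b)\big),\qquad
 h(t):=H(1,1-t)\quad(0\le t\le1),
\end{equation}
with $0F(\theta/0):=\theta F'_\infty$ and $0\cdot\infty=0$. Our hypothesis on the
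entropy is the doubling condition
\begin{equation}\label{eq:D}
 0<h(2t)\le K\,h(t)\qquad\text{for }0<t\le1/2,
\end{equation}
for some $K\ge2$. It holds for the logarithmic entropy $U_1(s)=s\log s-s+1$,
for all the power-like entropies of \cite{LMS}, for the total variation entropy
$|s-1|$, and for pure transport, where $h=+\infty$ on $(0,1]$. Multiplying $F$
by a positive constant does not change $K$.

\begin{theorem}[The Entropy-Transport rate]\label{thm:main}
Let $d\ge1$, $p\ge1$, $(p,d)\ne(1,2)$, and assume \eqref{eq:D}. Then $\ET$ has
on $\cP([0,1]^d)$ the optimal rate
\begin{equation}\label{eq:Psi}
 \Psi_n:=\sup\Big\{\frac{N}{nt^2}\,\min\big(h(t),\,tN^{-p/d}\big):\
 0<t\le1,\ 1\le N\le nt^2\Big\},
\end{equation}
with constants depending only on $d,p,K$.
\end{theorem}

To read \eqref{eq:Psi}, think of $N$ atoms of mass $1/(nt^2)$ at mutual distance
$N^{-1/d}$. Sampling perturbs each mass by a relative amount $t$. Per unit of
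mass, one pays $h(t)$ to absorb the perturbation, or $tN^{-p/d}$ to pass it to a
neighbour. The theorem says that, up to a constant, no measure is harder than
these single-scale configurations. The pair $(p,d)=(1,2)$ must be excluded:
for pure transport $\Psi_n=n^{-1/2}$, whereas the uniform measure has error of
order $(\log n/n)^{1/2}$ \cite{AKT}.

\paragraph{From the Wasserstein rate to the Hellinger-Kantorovich rate.}
Let $\HK_\lambda$ be the Hellinger-Kantorovich distance \cite{LMS,KMV,CPSV}
induced by the distance $\lambda|x-y|$, and let $\HK:=\HK_1$. It metrizes weak
convergence \cite[Thm.~7.15]{LMS}, and by \cite[Sect.~7.7]{LMS}
\begin{equation}\label{eq:comparison}
 \HK_\lambda\le\min(\Hell,\lambda\sfW_2),\qquad
 \lim_{\lambda\uparrow\infty}\HK_\lambda=\Hell,\qquad
 \lim_{\lambda\downarrow0}\lambda^{-1}\HK_\lambda=\sfW_2 .
\end{equation}
The Hellinger bound gives no decay for a measure without atoms. The Wasserstein
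bound gives \eqref{eq:FG} with $p=2$. The true order is the following.

\begin{theorem}[The Hellinger-Kantorovich rate]\label{thm:HK}
For all $d\ge1$ and $\lambda>0$, the loss $\HK_\lambda^2$ has on $\cP([0,1]^d)$
the optimal rate
\begin{equation}\label{eq:HKrate}
 \begin{cases}
 \min\big\{1,\ \lambda^2n^{-1/2},\ (\lambda^d/n)^{4/(d+4)}\big\}&\text{if }d\le4,\\[2pt]
 \min\big\{1,\ \lambda^2n^{-2/d}\big\}&\text{if }d\ge4,
 \end{cases}
\end{equation}
with constants depending only on $d$.
\end{theorem}

We list some consequences and complements.
\begin{enumerate}[(i)]
\item For fixed $\lambda$ and $d=1,2,3$ the rates are $n^{-4/5}$, $n^{-2/3}$ and
$n^{-4/7}$, against $n^{-1/2}$ for $\sfW_2^2$. This regime occupies the range
$n^{-1/4}\le\lambda\le n^{1/d}$, between the two limits in
\eqref{eq:comparison}.
\item For $d\ge2p$ one has $\Psi_n=\min(h(1),n^{-p/d})$. In these dimensions,
and under the hypotheses of Theorem \ref{thm:main}, no fixed entropy improves
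the order of pure transport.
\item For $d=2p\ge3$ the logarithm in \eqref{eq:FG} can be dropped (Theorem
\ref{thm:transport}). This is the step that settles $d=4$ in Theorem
\ref{thm:HK}. It cannot follow from covering numbers alone: on a Cantor set of
dimension four, $\E\,\HK^2(\mu_n,\mu)\ge c\,n^{-1/2}\log n$ (Proposition
\ref{prop:Cantor}).
\item On $\R^d$ we find the optimal rate of $\HK^2$ for every prescription of
the masses of the unit cubes (Theorem \ref{thm:Rd}), and under every moment
bound (Corollary \ref{cor:moments}).
\end{enumerate}

\paragraph{Earlier work.}
Rates for pure transport go back to Dudley \cite{Dudley}. The dyadic couplings
behind \eqref{eq:FG} were developed in \cite{DSS,BLG,FG,WB}. Minimax bounds are
in \cite{SP,NWB}, and \cite{NWB} shows the influence of a lower bound on the
density. For unbalanced problems, Struleva, Hundrieser, Schuhmacher and Munk
\cite{SHSM} obtained rates for penalties of total variation type. Vacher and
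Vialard \cite{VV} used the stability of the unbalanced semi-dual problem to
derive fast rates for potentials. Ponnoprat, Isobe and Imaizumi \cite{PII}
estimate transport maps and growth factors, with an empirical plug-in analysis
that passes through \eqref{eq:FG}. Andrade, Peyr\'e and Poon \cite{APP} treat
the problem with entropic regularization. To our knowledge, neither
\eqref{eq:Psi}, nor the exponent $4/(d+4)$ for $\HK^2$, nor the uniform bound in
(iii) has appeared before.

Several of the tools are borrowed. Bounding a transport cost by an explicit
flux goes back to \cite{DM,BB}, and is used for sampling problems in
\cite{AST,NWB}. Stopping a dyadic subdivision when the density changes is a
standard device of harmonic analysis. The lower bounds follow Assouad's scheme
\cite[Ch.~2]{Tsybakov}; the duality of \cite{LMS} takes the place of the
triangle inequality, which need not be available for $\ET$.

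\paragraph{Plan of the paper.}
Section \ref{sec:prel} collects elementary estimates. Section
\ref{sec:critical} treats pure transport in the critical dimension. Sections
\ref{sec:upper} and \ref{sec:lower} prove the two halves of Theorem
\ref{thm:main}. Section \ref{sec:HK} contains the results on $\HK$ in Euclidean
spaces, and Section \ref{sec:Cantor} the Cantor examples.

\bigskip
\centerline{\large\bfseries Main notation}
\smallskip
\begin{center}
\begin{tabular}{ll}
$\mu^A$ & restriction of $\mu$ to $A$, normalized to mass one\\
$\ell_Q$, $|Q|$ & side length and volume of a dyadic cube $Q$\\
$t(m)$ & $\min(1,(nm)^{-1/2})$, with $t(0)=1$\\
$w(m)$ & $m\,t(m)=\min(m,\sqrt{m/n})$\\
$a\land b$, $a\lor b$ & minimum and maximum\\
$\lesssim$, $\gtrsim$, $\asymp$ & bounds up to constants, in Part I depending only on $d,p,K$
\end{tabular}
\end{center}

\PART{Part I. Sampling rates for Entropy-Transport problems}

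\section{Preliminaries}\label{sec:prel}

Dyadic cubes in $X$ are taken half-open, except along the upper faces of $X$, so
that each generation is a partition of $X$.

\subsection{Plans and potentials}

Both terms in \eqref{eq:H} are lower semicontinuous in $\theta$, nonincreasing
for $\theta\le a\land b$ and nondecreasing for $\theta\ge a\lor b$. Hence the
minimum is attained between $a$ and $b$. The function $H$ is symmetric, convex,
$1$-homogeneous, and vanishes on the diagonal. In particular
\begin{equation}\label{eq:Hh}
 H(a,b)=(a\lor b)\,h\Big(\frac{|a-b|}{a\lor b}\Big),\qquad
 t\mapsto\frac{h(t)}t\ \text{ is nondecreasing}.
\end{equation}

\begin{lemma}[Block plans]\label{le:block}
For $\nu,\mu\in\cM(\R^d)$ and every countable family of disjoint bounded Borel
sets $G$ that together carry $\nu+\mu$,
\[
 \ET(\nu,\mu)\le\sum_G\Big(H\big(\nu(G),\mu(G)\big)
 +\big(\nu(G)\lor\mu(G)\big)\,\sfT(\nu^G,\mu^G)\Big).
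\]
Here and below, the transport term is read as zero if one of the masses vanishes.
\end{lemma}
\begin{proof}
Discard the sets on which both measures vanish. Let
$\theta_G\le\nu(G)\lor\mu(G)$ attain the minimum in $H(\nu(G),\mu(G))$, and let
$\pi_G$ be an optimal coupling of $\nu^G$ and $\mu^G$. If one mass vanishes, let
$\pi_G$ be the diagonal coupling of the other normalized measure with itself.
Now use $\gamma=\sum_G\theta_G\pi_G$ in \eqref{eq:ET}.
\end{proof}

The function $F^\circ(s):=\inf_{\sigma\ge0}(F(\sigma)+s\sigma)$ is concave and
nondecreasing, with $F^\circ(0)=0$ and $F^\circ(s)\le s$. It is finite only if
$s\ge-F'_\infty$. We use two facts from \cite[Prop.~4.4 and Lemma~5.3]{LMS}.
If $\varphi_1,\varphi_2\ge-F'_\infty$ are bounded Borel functions with
$\varphi_1(x)+\varphi_2(y)\le|x-y|^p$ everywhere, then
\begin{equation}\label{eq:dual}
 \ET(\nu,\mu)\ge\int F^\circ(\varphi_1)\,\d\nu+\int F^\circ(\varphi_2)\,\d\mu .
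\end{equation}
The same holds in a metric space with the cost $\sfd^p$. Moreover
\begin{equation}\label{eq:Hdual}
 H(a,b)=\sup_{s\in\R}\big(aF^\circ(-s)+bF^\circ(s)\big)\qquad\text{for }a,b>0.
\end{equation}
The next lemma shows what survives of \eqref{eq:Hdual} when $s$ is constrained.

\begin{lemma}[Bounded potentials]\label{le:potential}
Assume \eqref{eq:D}. Let $\kappa>0$, $0<t\le1/2$, and let $a,b\ge0$ satisfy
$a\land b\le(1-2t)(a\lor b)$. Then there is $s\in[-\kappa,\kappa]$ such that
$F^\circ(\pm s)$ are finite and
\[
 aF^\circ(-s)+bF^\circ(s)\ge\tfrac12(a\lor b)\min\big(h(t),\kappa t\big).
\]
\end{lemma}
\begin{proof}
By symmetry and homogeneity we may take $b=1$ and $a\le1-2t$. The function
$g(s):=F^\circ(s)+(1-t)F^\circ(-s)$ is concave, $g(0)=0$, and $g(s)\le ts$. By
\eqref{eq:Hdual} there is $s_0$ with
$g(s_0)\ge\frac12\min(h(t),\kappa t)>0$, and necessarily $s_0>0$. Put
$s:=s_0\land\kappa$. Then $g(s)\ge0$, so $F^\circ(\pm s)$ are finite. Since
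$F^\circ(-s)\le-s$,
\[
 F^\circ(s)+aF^\circ(-s)\ge g(s)-tF^\circ(-s)\ge g(s)+ts .
\]
The right-hand side is at least $g(s_0)$ if $s=s_0$, and at least $\kappa t$
otherwise.
\end{proof}

\subsection{Binomial estimates}

Let $A$ be a Borel set, $m:=\mu(A)>0$ and $k:=n\mu_n(A)$. Conditionally on
$k\ge1$, the measure $\mu_n^A$ is an empirical measure of $\mu^A$ with $k$
points. The standard moment bounds for the binomial law give, for $r\ge1$,
\begin{equation}\label{eq:binomial}
 \E|\mu_n(A)-m|\le2w(m),\qquad
 \E|\mu_n(A)-m|^r\le C_r(m/n)^{r/2}\quad\text{if }nm\ge1/2 .
\end{equation}

\begin{lemma}\label{le:binomial}
Assume \eqref{eq:D}. For $0\le\alpha\le1$,
\[
 \E\,H(\mu_n(A),m)\lesssim m\,h(t(m)),\qquad
 \E\big[(\mu_n(A)\lor m)\,k^{-\alpha}\one_{k\ge1}\big]\le3m\,t(m)^{2\alpha}.
\]
\end{lemma}
\begin{proof}
If $nm\le1$, the first bound follows from $H(a,m)\le(a+m)h(1)$. Otherwise put
$Z:=|\mu_n(A)-m|/w(m)$. By \eqref{eq:Hh} and iteration of \eqref{eq:D},
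\[
 H(\mu_n(A),m)\le m(1+Z)\,h\big(1\land Zt(m)\big)
 \le Km(1+Z)^{1+\log_2K}\,h(t(m)),
\]
and the moments of $Z$ are bounded by \eqref{eq:binomial}.

For the second bound use $\mu_n(A)\lor m\le k/n+m$. Jensen's inequality and
$k^{1-\alpha}\le k$ for $k\ge1$ give
$\E[k^{1-\alpha}\one_{k\ge1}]\le nm\,t(m)^{2\alpha}$. Since
$\E[k^{-1}\one_{k\ge1}]\le2\E[(k+1)^{-1}]\le2/(nm)$, we also have
$\E[k^{-\alpha}\one_{k\ge1}]\le2t(m)^{2\alpha}$.
\end{proof}

\section{Pure transport in the critical dimension}\label{sec:critical}

\begin{theorem}[No logarithmic loss]\label{thm:transport}
Let $p\ge1$, $d\le2p$ and $(p,d)\ne(1,2)$. Then
\[
 \E\,\sfT(\mu_n,\mu)\le C_{d,p}\,n^{-1/2}
 \qquad\text{for all }\mu\in\cP([0,1]^d),\ n\ge1.
\]
\end{theorem}

For $d<2p$ this is \eqref{eq:FG}, so in this section $d=2p\ge3$. Thus $p>1$ and
$\ell_Q^p=|Q|^{1/2}$. The dyadic coupling pays about
$n^{-1/2}\sum_Q\sqrt{|Q|\mu(Q)}$ in each generation. The sum is a Hellinger
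affinity between $\mu$ and the Lebesgue measure, so it decreases whenever $\mu$
departs from uniformity. We will show that all the generations in which $\mu$
stays close to uniform can be treated together, at the price of a single one.

\subsection{Transport across a regular partition}

Call a dyadic cube $Q$ \emph{regular} if $|Q|/2\le\mu(Q)\le2|Q|$. For
$\nu\in\cP(X)$ and a finite partition $\PP$ of $X$ into dyadic cubes, set
\[
 \nu_\PP:=\sum_{P\in\PP}\nu(P)\,\mu^P,\qquad
 \Delta_Q:=\sum_{Q'\text{ child of }Q}|\nu(Q')-\mu(Q')|,\qquad
 J_P:=\sum_{Q\supsetneq P}\ell_Q^{1-d}\Delta_Q .
\]
We use $\nu_\PP$ only when $\mu$-null members of $\PP$ are $\nu$-null, and these
are omitted. The next estimate requires nothing of $\mu$ inside the cubes of
$\PP$.

\begin{lemma}\label{le:flux}
If all cubes of $\PP$ are regular, then
\[
 \sfT(\mu,\nu_\PP)\lesssim\sum_{P\in\PP}|P|\big(\ell_P^{p-1}J_P+J_P^p\big).
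\]
\end{lemma}
\begin{proof}
We may assume $\PP\ne\{X\}$, since otherwise $\nu_\PP=\mu$.

\noindent\textbf{Step 1:} \emph{a flux.}
Let $\rho_0,\rho_1$ be the densities equal to $\mu(P)/|P|$ and $\nu(P)/|P|$ on
each $P\in\PP$, and zero outside $X$. Taking martingale differences gives
$\rho_0-\rho_1=\sum_Qg_Q$, where $Q$ runs over the cubes strictly containing a
member of $\PP$. The function $g_Q$ vanishes outside $Q$, is constant on its
children, has mean zero, and satisfies $|g_Q|\lesssim\Delta_Q/|Q|$.

Expand $g_Q$ in the $2^d-1$ tensor Haar functions of $Q$. Each of them is odd
about the centre of $Q$ in some coordinate. Its primitive in that coordinate
vanishes on the two corresponding faces. Hence $g_Q=\operatorname{div}j_Q$ in
the sense of distributions on $\R^d$, with $j_Q=0$ outside $Q$ and
$|j_Q|\lesssim\ell_Q^{1-d}\Delta_Q$. The field $j:=\sum_Qj_Q$ satisfies
\[
 \operatorname{div}j=\rho_0-\rho_1,\qquad|j|\le C_dJ_P\ \text{ on }P\in\PP .
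\]

\noindent\textbf{Step 2:} \emph{trajectories.}
For $0\le s\le1/2$ let $\rho_s:=(1-s)\rho_0+s\rho_1$, which is at least $1/4$ on
$X$. Put $v_s:=j/\rho_s$ on $X$ and $v_s:=0$ elsewhere. Then
$\partial_s\rho_s+\operatorname{div}(\rho_sv_s)=0$ and $|v_s|\le4C_dJ_P$ on $P$.
By the superposition principle \cite[Thm.~8.2.1]{AGS}, there is a random
absolutely continuous curve $(Z_s)$ such that $Z_s$ has density $\rho_s$ and
$\dot Z_s=v_s(Z_s)$ for a.e.\ $s$. Therefore
\begin{equation}\label{eq:displacement}
 \E|Z_{1/2}-Z_0|^p\le\int_0^{1/2}\!\!\int_X|j|^p\rho_s^{1-p}\,\d x\,\d s
 \lesssim\sum_P|P|J_P^p .
\end{equation}
Suppose that exactly one of $Z_0,Z_{1/2}$ lies in $P$. By the speed bound inside
$P$, that point is within distance $2C_dJ_P$ of $\partial P$. The densities
$\rho_0,\rho_{1/2}$ are constant on $P$, so this event has probability
\begin{equation}\label{eq:crossing}
 \lesssim\big(\mu(P)+|\nu(P)-\mu(P)|\big)\min(1,J_P/\ell_P)
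 \lesssim|P|J_P/\ell_P .
\end{equation}
Here we used $\mu(P)\le2|P|$ and $|\nu(P)-\mu(P)|\lesssim\ell_P^{d-1}J_P$. The
latter follows from the term of the parent of $P$ in $J_P$.

\noindent\textbf{Step 3:} \emph{return to $\mu$.}
Let $P_0,P_1\in\PP$ contain $Z_0,Z_{1/2}$. Given the curve, draw $Y_i$ with law
$\mu^{P_i}$, taking $Y_0=Y_1$ if $P_0=P_1$. Then $Y_0$ has law $\mu$, $Y_1$ has
law $\bar\mu:=(\mu+\nu_\PP)/2$, and
\[
 |Y_0-Y_1|^p\lesssim|Z_0-Z_{1/2}|^p+(\ell_{P_0}^p+\ell_{P_1}^p)\one_{P_0\ne P_1}.
\]
By \eqref{eq:displacement} and \eqref{eq:crossing}, the asserted bound holds for
$\sfT(\mu,\bar\mu)$. Finally, convexity of $\sfT$ gives
$\sfW_p(\bar\mu,\nu_\PP)\le2^{-1/p}\sfW_p(\mu,\nu_\PP)$. The triangle inequality
then yields $(1-2^{-1/p})\sfW_p(\mu,\nu_\PP)\le\sfW_p(\mu,\bar\mu)$.
\end{proof}

\subsection{A recursion for the best constant}

\begin{proof}[Proof of Theorem \ref{thm:transport}]
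The numbers
\[
 A_n:=\max_{1\le k\le n}\ \sup_{\mu\in\cP(X)}\sqrt k\ \E\,\sfT(\mu_k,\mu)
\]
are finite and nondecreasing. Fix $\mu$ and $n$, and write $\nu:=\mu_n$.

Starting from $X$, subdivide a cube $Q$ whenever $|Q|\ge2^d/n$ and all its
children are regular. Let $\PP$ be the final partition. Its cubes and their
ancestors are regular and have volume at least $1/n$. Call $P\in\PP$
\emph{small} if $|P|<2^d/n$. Every other cube of $\PP$ has a child which is not
regular. Let $\mathscr S$ be the family of all children of these other cubes,
and let $\PP'$ consist of $\mathscr S$ and the small cubes. We pass from $\mu$ to
$\nu$ through $\nu_\PP$ and $\nu_{\PP'}$.

\noindent\textbf{Step 1:} \emph{from $\mu$ to $\nu_\PP$.}
By \eqref{eq:binomial}, $(\E\Delta_Q^p)^{1/p}\lesssim n^{-1/2}\ell_Q^p$ for every
strict ancestor $Q$ of a cube $P\in\PP$. Since $1-d+p=1-p<0$, the resulting
series for $J_P$ is geometric:
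\[
 (\E J_P^p)^{1/p}\lesssim n^{-1/2}\ell_P^{1-p}=\varepsilon_P\ell_P,\qquad
 \varepsilon_P:=(n|P|)^{-1/2}\le1 .
\]
Lemma \ref{le:flux} gives
\[
 \E\,\sfT(\mu,\nu_\PP)\lesssim\sum_P|P|\,\ell_P^p(\varepsilon_P+\varepsilon_P^p)
 \lesssim n^{-1/2}.
\]

\noindent\textbf{Step 2:} \emph{from $\nu_\PP$ to $\nu_{\PP'}$.}
The two measures have the same mass in each $P\in\PP$, and the total variation
of their difference on $P$ is at most $2\Delta_P$. Hence
\[
 \E\,\sfT(\nu_\PP,\nu_{\PP'})\lesssim\sum_P\ell_P^p\,\E\Delta_P
 \lesssim\sum_P\sqrt{|P|\mu(P)/n}\le n^{-1/2}.
\]

\noindent\textbf{Step 3:} \emph{from $\nu_{\PP'}$ to $\nu$.}
We have $\sfT(\nu_{\PP'},\nu)\le\sum_{Q\in\PP'}\nu(Q)\sfT(\mu^Q,\nu^Q)$. Small
cubes have $\ell_Q^p\lesssim n^{-1/2}$, so together they contribute at most
$Cn^{-1/2}$. For $Q\in\mathscr S$, condition on the number of sample points in
$Q$ and rescale. Its expected contribution is at most
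\[
 A_n\,\ell_Q^p\ \E\sqrt{\nu(Q)/n}\le A_n\,n^{-1/2}\sqrt{|Q|\mu(Q)} .
\]
Now $\sqrt{ab}=\frac12(a+b)-\frac12(\sqrt a-\sqrt b)^2$, and a cube that is not
regular satisfies $(\sqrt{|Q|}-\sqrt{\mu(Q)})^2\ge|Q|/12$. Let $V\le1$ be the
total volume of $\mathscr S$. Its non-regular members have total volume at least
$2^{-d}V$. With $\eta:=2^{-d}/24$ we obtain
\[
 \sum_{Q\in\mathscr S}\sqrt{|Q|\mu(Q)}\le\frac{1+V}2-\eta V\le1-\eta .
\]
Thus $\sqrt n\,\E\,\sfT(\nu_{\PP'},\nu)\le(1-\eta)A_n+C$.

\noindent\textbf{Step 4:} \emph{conclusion.}
The triangle inequality for $\sfW_p$ and Minkowski's inequality combine the
three steps into
\[
 \big(\sqrt n\ \E\,\sfT(\mu_n,\mu)\big)^{1/p}\le C'+(1-\eta)^{1/p}A_n^{1/p},
\]
where $C'$ depends only on $d$. Apply this with every $k\le n$ in place of $n$,
use $A_k\le A_n$, and take the supremum over $\mu$. It follows that
$A_n^{1/p}\le C'/(1-(1-\eta)^{1/p})$ for all $n$.
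\end{proof}

\section{The upper bound}\label{sec:upper}

Throughout this section the hypotheses of Theorem \ref{thm:main} are in force.
We apply Lemma \ref{le:block} to blocks adapted to both $\mu$ and $F$. Light
cubes have large relative fluctuations, so they are attached to a nearby heavier
cube.

\subsection{Two auxiliary estimates}

\begin{lemma}\label{le:Psi}
For $0\le m\le1$ and $0<\ell\le1$,
\[
 m\,\min\big(h(t(m)),\,t(m)\ell^p\big)\le\Psi_n\,(m\lor\ell^d).
\]
\end{lemma}
\begin{proof}
If $m\ge1/n$, take $t=t(m)$ and $N=1/(m\lor\ell^d)$ in \eqref{eq:Psi}. Then
$nt^2=1/m$, $1\le N\le nt^2$ and $N^{-p/d}\ge\ell^p$. If $m<1/n$, multiply the
inequality for the mass $1/n$ by $nm$.
\end{proof}

\begin{lemma}[Cubes around a common point]\label{le:hub}
Let $d\le2p$ and let $G$ be a finite disjoint union of dyadic cubes $Q$ whose
parents have a point $z$ in common. Then
\[
 \E\Big[\big(\mu_n(G)\lor\mu(G)\big)\,\sfT(\mu_n^G,\mu^G)\Big]
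 \lesssim\sum_Q\ell_Q^p\,w(\mu(Q)).
\]
\end{lemma}
\begin{proof}
Let $M:=\mu(G)>0$ and condition on $k=n\mu_n(G)\ge1$. Put $s_Q:=\mu^G(Q)$ and
$s'_Q:=\mu_n^G(Q)$. Inside each $Q$, move the mass $s_Q\land s'_Q$ by an optimal
coupling of $\mu_n^Q$ and $\mu^Q$. Couple the remaining masses arbitrarily, and
use $|x-y|^p\le2^{p-1}(|x-z|^p+|y-z|^p)$. This gives
\[
 \sfT(\mu_n^G,\mu^G)\lesssim\sum_Q\Big(s'_Q\,\sfT(\mu_n^Q,\mu^Q)
 +\ell_Q^p|s'_Q-s_Q|\Big).
\]
Given the integer $ks'_Q$, Theorem \ref{thm:transport} bounds the expectation of
the first term by $C\ell_Q^p\sqrt{ks'_Q}/k$. Hence, given $k$, both terms have
expectation $\lesssim\ell_Q^p\min(s_Q,\sqrt{s_Q/k})$. Multiply by
$\mu_n(G)\lor M$ and apply Lemma \ref{le:binomial} with $\alpha=0$ and
$\alpha=1/2$. The contribution of $Q$ is then
$\lesssim\ell_Q^p\min(Ms_Q,\sqrt{Ms_Q/n})=\ell_Q^pw(\mu(Q))$.
\end{proof}

\subsection{Choice of the blocks}

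\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
First let $d>2p$. We have $\ET\le\sfT$. Since $\FF$ is jointly convex
\cite[Cor.~2.9]{LMS} and $1$-homogeneous, $\ET$ is subadditive, so that also
\[
 \ET(\mu_n,\mu)\le\ET(\mu_n,0)+\ET(0,\mu)\le2h(1).
\]
By \eqref{eq:FG}, $\E\,\ET(\mu_n,\mu)\lesssim\min(h(1),n^{-p/d})$. This is the
value at $t=1$, $N=n$ in \eqref{eq:Psi}.

Now let $d\le2p$. Write $t_Q:=t(\mu(Q))$, and call a dyadic cube \emph{cheap} if
\[
 h(t_Q)\le t_Q\,\ell_Q^p .
\]
By \eqref{eq:Hh} the parent of a cheap cube is cheap. A cheap cube satisfies
$\ell_Q^p\ge\sqrt n\,h(n^{-1/2})>0$, so there are finitely many. The maximal cubes
that are not cheap therefore form a finite partition $\QQ$ of $X$. By Lemma
\ref{le:Psi},
\begin{equation}\label{eq:packing}
 \sum_{Q\in\QQ}\ell_Q^p\,w(\mu(Q))
 =\sum_{Q\in\QQ}\mu(Q)\min\big(h(t_Q),t_Q\ell_Q^p\big)
 \le\Psi_n\sum_{Q\in\QQ}\big(\mu(Q)+|Q|\big)=2\Psi_n .
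\end{equation}
If $\QQ=\{X\}$, the left-hand side equals $n^{-1/2}$, and Theorem
\ref{thm:transport} concludes the proof.

Otherwise every $Q\in\QQ$ has a cheap parent. Assign $Q$ to a minimal cheap cube
contained in that parent. For a minimal cheap cube $P$, let $\QQ_P$ be the family
assigned to it and $G_P$ its union. The sets $G_P$ partition $X$. All children of
$P$ belong to $\QQ_P$, so $M:=\mu(G_P)\ge\mu(P)$. Also $\ell_P\le2\ell_Q$ for
$Q\in\QQ_P$.

By \eqref{eq:Hh} we have $h(t(M))/t(M)\le h(t_P)/t_P\le\ell_P^p$. Lemma
\ref{le:binomial} and the subadditivity of $w$ give
\[
 \E\,H\big(\mu_n(G_P),M\big)\lesssim M\,h(t(M))\le\ell_P^p\,w(M)
 \lesssim\sum_{Q\in\QQ_P}\ell_Q^p\,w(\mu(Q)).
\]
Lemma \ref{le:hub}, with any $z\in P$, bounds the transport term of $G_P$ by the
same quantity. Lemma \ref{le:block} and \eqref{eq:packing} now yield
$\E\,\ET(\mu_n,\mu)\lesssim\Psi_n$.
\end{proof}

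\section{The lower bound}\label{sec:lower}

\subsection{Separated atoms}

The next statement holds for every $p\ge1$ and $d\ge1$. The atoms may have
different masses and separations, which will be needed in Part II.

\begin{proposition}\label{prop:Assouad}
Assume \eqref{eq:D}. Let $B(x_i,2r_i)$ be finitely many disjoint open balls in
$\R^d$ with union $U$. Let $y_i\notin U$, $m_i>0$ and $0<t_i\le1$ satisfy
$nm_it_i^2\le1/4$. Let $\beta\in\cM(\R^d)$ satisfy $\beta(U)=0$ and
$\beta(\R^d)+2\sum_im_i=1$. For signs $\sigma=(\sigma_i)$ put
\[
 \mu_\sigma:=\beta+\sum_im_i\Big((1+\sigma_it_i/2)\,\delta_{x_i}
 +(1-\sigma_it_i/2)\,\delta_{y_i}\Big).
\]
Then every estimator satisfies
\[
 \max_\sigma\E\,\ET(\hat\mu,\mu_\sigma)\gtrsim
 \sum_im_i\min\big(h(t_i),\,t_ir_i^p\big),
\]
where the sample is drawn from $\mu_\sigma$.
\end{proposition}
\begin{proof}
Put $a_i:=\hat\mu(B(x_i,r_i))$ and $b_i:=\mu_\sigma(\{x_i\})$. Define
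$\hat\sigma_i:=1$ if $a_i>m_i$, and $\hat\sigma_i:=-1$ otherwise.

If $\hat\sigma_i\ne\sigma_i$, then $a_i\lor b_i\ge m_i$ and
$a_i\land b_i\le(1-t_i/3)(a_i\lor b_i)$. Apply Lemma \ref{le:potential} with
$t=t_i/6$ and $\kappa=r_i^p/2$. By \eqref{eq:D} it gives $s_i$ with
$|s_i|\le\min(r_i^p/2,F'_\infty)$ and
\[
 a_iF^\circ(-s_i)+b_iF^\circ(s_i)\gtrsim m_i\min\big(h(t_i),t_ir_i^p\big).
\]
If $\hat\sigma_i=\sigma_i$, set $s_i:=0$.

Let $\varphi_1:=-s_i$ on $B(x_i,r_i)$ and $\varphi_1:=0$ elsewhere. Let
$\varphi_2(x_i):=s_i$, $\varphi_2:=0$ outside $U$, and $\varphi_2:=-\max_i|s_i|$
on the rest of $U$. The sum $\varphi_1(x)+\varphi_2(y)$ can be positive only in
three cases:
\begin{itemize}
\item $x\in B(x_i,r_i)$ and $y\notin U$, where $|x-y|\ge r_i$;
\item $y=x_j$ and $x$ lies in no ball $B(x_i,r_i)$, where $|x-y|\ge r_j$;
\item $y=x_j$ and $x\in B(x_i,r_i)$ with $i\ne j$, where $|x-y|\ge r_i\lor r_j$.
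\end{itemize}
In each case the sum is at most $|x-y|^p$. Thus \eqref{eq:dual} gives
\begin{equation}\label{eq:Hamming}
 \ET(\hat\mu,\mu_\sigma)\gtrsim
 \sum_im_i\min\big(h(t_i),t_ir_i^p\big)\,\one_{\hat\sigma_i\ne\sigma_i}.
\end{equation}

Let $\sigma,\sigma'$ differ only at $i$. With the normalization
$\Hell^2(\mu,\nu)=\int(\sqrt{\d\mu}-\sqrt{\d\nu})^2$, subadditivity of $\Hell^2$
under sums and products yields
\[
 \Hell^2(\mu_\sigma^{\otimes n},\mu_{\sigma'}^{\otimes n})
 \le2nm_i\Big(\sqrt{1+t_i/2}-\sqrt{1-t_i/2}\Big)^2\le nm_it_i^2\le\tfrac14 .
\]
The probabilities of any event under these two laws therefore differ by at most
$1/2$. If $\sigma$ is chosen uniformly at random, it follows that
$\hat\sigma_i\ne\sigma_i$ with probability at least $1/4$. Averaging
\eqref{eq:Hamming} proves the claim.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Let $(t,N)$ be admissible in \eqref{eq:Psi}. The interior of $X$ contains
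$\lfloor N\rfloor$ disjoint balls $B(x_i,2r)$ with $r=c_dN^{-1/d}$. Take $t_i=t$
and $m_i=1/(4nt^2)$, so that $2\sum_im_i\le1/2$. Put all the $y_i$ and the
remaining mass $\beta$ at the origin. Proposition \ref{prop:Assouad} bounds the
worst-case risk of every estimator from below by a constant times
$\frac N{nt^2}\min(h(t),tN^{-p/d})$.
\end{proof}

\subsection{Examples}

\begin{enumerate}[E.1]
\item \textbf{Dimensions $d\ge2p$.} Every admissible pair in \eqref{eq:Psi}
satisfies $N/(nt^2)\le1$ and $N^{1-p/d}/(nt)\le t^{1-2p/d}n^{-p/d}\le n^{-p/d}$.
Hence $\Psi_n=\min(h(1),n^{-p/d})$, attained at $t=1$, $N=n$.

\item \textbf{Entropies of order $q$.} Let $d\le2p$ and $h(t)\asymp t^q$ with
$q\ge1$, where constants may now depend on $F$. Then
\begin{equation}\label{eq:power}
 \Psi_n\asymp n^{-\min\left\{1,\ \frac{pq}{2p+(q-1)d}\right\}} .
\end{equation}
To see this, take $h(t)=t^q$ and put $t_*:=n^{-p/(2p+(q-1)d)}\ge n^{-1/2}$. If
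$p\le d$, the best $N$ is $nt^2$, and $\min(t^q,t^{1-2p/d}n^{-p/d})$ is maximal at
$t_*$, with value $t_*^q\ge1/n$. If $p>d$, the best $N$ is
$\min(nt^2,t^{-(q-1)d/p})$. The resulting value is $t^q$ for $t\le t_*$, and a
power of $t$ divided by $n$ for $t\ge t_*$. Its maximum is $t_*^q\lor n^{-1}$.

\item \textbf{Total variation and smooth entropies.} For $F(s)=|s-1|$ we have
$h(t)=t$, and \eqref{eq:power} gives the pure transport order $n^{-1/2}$. Suppose
instead that $F$ is $\mathrm C^2$ near $1$ with $F''(1)>0$, and that $F(0)$ or
$F'_\infty$ is finite. This covers all power-like entropies of
\cite[Ex.~2.5]{LMS}. Then $h(t)\asymp t^2$, and for $d\le2p$ we get
$\Psi_n\asymp n^{-2p/(2p+d)}$.
\end{enumerate}

\PART{Part II. Sampling rates for the Hellinger-Kantorovich distance}

\section{Euclidean spaces}\label{sec:HK}

\subsection{The cube at all length scales}

Let $\GHK^2$ be the Entropy-Transport functional with entropy $U_1$ and cost
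$\sfd^2$ on a metric space. By \cite[Lemma~7.19 and Thm.~7.25]{LMS}, $\HK^2$ and
$\GHK^2$ are the minima, over one and the same set of plans $\boldsymbol\alpha$ on
the cone, of
\[
 \int\Big((r_1-r_2)^2+2r_1r_2\,\omega(\sfd(x_1,x_2))\Big)\,\d\boldsymbol\alpha ,
\]
with $\omega(s)=1-\cos(s\land\pi/2)$ and $\omega(s)=1-\mathrm e^{-s^2/2}$
respectively. Both functions are comparable to $s^2\land1$. Consequently
\begin{equation}\label{eq:equivalence}
 \HK^2\asymp\GHK^2\quad\text{with universal constants},
\end{equation}
and a bi-Lipschitz change of $\sfd$ changes $\HK$ by a bounded factor.

\begin{proof}[Proof of Theorem \ref{thm:HK}]
By \eqref{eq:equivalence}, $\HK_\lambda^2\asymp\lambda^2\,\ET$, where $p=2$ and
$F=\lambda^{-2}U_1$. For this entropy $h(t)=\lambda^{-2}(1-\sqrt{1-t})^2$ lies
between $\lambda^{-2}t^2/4$ and $\lambda^{-2}t^2$. Thus \eqref{eq:D} holds with
$K=16$ for every $\lambda$, and the optimal rate is $\lambda^2\Psi_n$. After
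replacing $h$ by $\lambda^{-2}t^2$, the best $t$ for a given $N$ is the smallest
one, $t=\sqrt{N/n}$. Hence
\begin{equation}\label{eq:maxmin}
 \lambda^2\Psi_n\asymp\max_{1\le N\le n}\
 \min\Big(\frac Nn,\ \frac{\lambda^2N^{1/2-2/d}}{\sqrt n}\Big).
\end{equation}
For $d\ge4$ both entries are nondecreasing, and $N=n$ is optimal. For $d\le4$ the
second entry is nonincreasing, and the two coincide at
$N_*=(\lambda^4n)^{d/(d+4)}$. The maximum is $\lambda^2n^{-1/2}$ if $N_*\le1$, it is
$N_*/n=(\lambda^d/n)^{4/(d+4)}$ if $1\le N_*\le n$, and it is $1$ if $N_*\ge n$. In
each case it is the smallest of these three numbers.
\end{proof}

\subsection{Measures with unbounded support}

From now on $\lambda=1$, and
\[
 a:=\min\Big(\frac4{d+4},\frac2d\Big),\qquad
 q_d:=\frac{da}{1-a}=
 \begin{cases}4&\text{if }d\le4,\\ \frac{2d}{d-2}&\text{if }d\ge4.\end{cases}
\]
Thus the rate \eqref{eq:HKrate} is $n^{-a}$.

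\begin{theorem}[Prescribed masses]\label{thm:Rd}
Let $M_j\ge0$, $j\in\mathbb Z^d$, have sum one. On the class of all
$\mu\in\cP(\R^d)$ with $\mu(j+[0,1)^d)=M_j$ for every $j$, the loss $\HK^2$ has
the optimal rate
\begin{equation}\label{eq:Rd}
 \sum_{j\in\mathbb Z^d}\min\big(M_j,\ M_j^{1-a}n^{-a}\big),
\end{equation}
with constants depending only on $d$.
\end{theorem}
\begin{proof}
By \eqref{eq:equivalence} we may work with $\ET$ for $p=2$ and $F=U_1$. The $j$-th
term of \eqref{eq:Rd} is $M_jt(M_j)^{2a}$.

For the upper bound, consider $G=j+[0,1)^d$ containing $k\ge1$ sample points. The
triangle inequality for $\HK$, the homogeneity of $\HK^2$ and the bound
$\HK\le\Hell$ give
\[
 \HK^2\big(\mu_n|_G,\mu|_G\big)\le2H\big(\mu_n(G),M_j\big)+2M_j\,\HK^2(\mu_n^G,\mu^G).
\]
For $k=0$ the first term alone is an upper bound. By Theorem \ref{thm:HK} and
Lemma \ref{le:binomial}, the expectation is
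$\lesssim M_jt(M_j)^2+M_jt(M_j)^{2a}\le2M_jt(M_j)^{2a}$. Adding plans for the
different cubes proves the upper bound.

For the lower bound, apply Proposition \ref{prop:Assouad} simultaneously in
finitely many cubes with $M_j>0$. The balls lie in the interiors of these cubes.
The points $y_i$ and the unused mass of each cube are placed at its corner $j$.

If $\bar n:=nM_j\ge1$, choose $(t,N)$ optimal up to a factor two for
$\Psi_{\bar n}$; formulas \eqref{eq:Psi} and \eqref{eq:maxmin} make sense for real
$\bar n\ge1$. Use $\lfloor N\rfloor$ atoms with $t_i=t$, $m_i=1/(4nt^2)$ and
$r_i=c_dN^{-1/d}$. Together with their partners $y_i$ they carry mass at most
$M_j/2$, and they contribute $\gtrsim M_j\Psi_{\bar n}\asymp M_j\bar n^{-a}$. If
$nM_j<1$, use one atom with $t_i=1$, $m_i=M_j/4$ and $r_i=1/8$; it contributes
$\gtrsim M_j$. It remains to take the supremum over finite families of cubes.
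\end{proof}

\begin{corollary}[Moment classes]\label{cor:moments}
Let $q>0$ and $n\ge2$. On the class $\{\mu\in\cP(\R^d):\int|x|^q\,\d\mu\le1\}$
the loss $\HK^2$ has the optimal rate
\[
 n^{-a}\ \text{ if }q>q_d,\qquad
 \Big(\frac{\log n}n\Big)^{a}\ \text{ if }q=q_d,\qquad
 n^{-q/(d+q)}\ \text{ if }q<q_d,
\]
with constants depending only on $d$ and $q$.
\end{corollary}
\begin{proof}
A fixed dilation changes $\HK$ by a bounded factor, so the value of the moment
bound is immaterial. For $k\ge0$, the shell $\{j:2^k\le1+|j|_\infty<2^{k+1}\}$
contains $\asymp2^{kd}$ cubes. Write its mass as $u_k2^{-kq}$. Then
$\sum_ku_k\asymp1+\int|x|^q\,\d\mu$. By concavity, the contribution of the shell to
\eqref{eq:Rd} is largest when its cubes have equal masses. It is then comparable to
\begin{equation}\label{eq:shell}
 \min\big(u_k2^{-kq},\ n^{-a}u_k^{1-a}2^{k(1-a)(q_d-q)}\big).
\end{equation}
Let $k_0:=\lfloor\log_2n/(d+q)\rfloor$. Using the first entry, the shells with
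$k>k_0$ contribute $\lesssim n^{-q/(d+q)}$, which is at most $n^{-a}$ when
$q\ge q_d$. For $k\le k_0$ use the second entry. If $q\ne q_d$, the sum is bounded
by a geometric series and has the stated order. If $q=q_d$, H\"older's inequality
gives $\sum_{k\le k_0}u_k^{1-a}\lesssim(k_0+1)^a$.

For the lower bounds, putting all the mass in the shell $k=0$ gives $n^{-a}$. This
settles $q>q_d$, and also all bounded $n$. For large $n$, take $u_{k_0}=1/2$ if
$q<q_d$, and $u_k=1/(2k_0)$ for $1\le k\le k_0/2$ if $q=q_d$. The rest of the mass
goes to the shell $k=0$. In the first case both entries of \eqref{eq:shell} have
order $n^{-q/(d+q)}$. In the second case the minimum is the second entry, and the
sum has order $n^{-a}k_0^a$.
\end{proof}

\section{Cantor sets}\label{sec:Cantor}

The measures in Section \ref{sec:lower} depend on $n$. We conclude with fixed
measures whose error has nearly the same order for all large $n$. They also show
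that the absence of a logarithm for $d=4$ relies on the Euclidean structure.

\begin{proposition}\label{prop:Cantor}
Let $b\ge2$ be an integer, $0<s\le4$ and $\varrho:=b^{-1/s}$. Equip
$\{1,\dots,b\}^{\mathbb N}$ with the distance $\sfd(x,y):=\varrho^{\,j}$, where
$j\ge1$ is the first index at which $x$ and $y$ differ. Let $\mu$ be the uniform
product measure. There is $c>0$ such that for all large $n$
\[
 \E\,\HK^2(\mu_n,\mu)\ge c
 \begin{cases}n^{-4/(s+4)}&\text{if }s<4,\\ n^{-1/2}\log n&\text{if }s=4.\end{cases}
\]
\end{proposition}
\begin{proof}
Let $k_0:=\lceil\frac s{s+4}\log_bn\rceil$ and $k_1:=\lfloor\log_bn\rfloor$, so that
$1\le k_0\le k_1$ for large $n$. Let $f_k$ be equal to the sign of
$\mu_n(Q)-\mu(Q)$ on each cylinder $Q$ of length $k$. For $1\le k\le k_1$, the
second and fourth binomial moments and H\"older's inequality give
\[
 \E\int f_k\,\d(\mu_n-\mu)=\sum_Q\E|\mu_n(Q)-\mu(Q)|\ge c_0\sqrt{b^k/n}.
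\]
Put $f:=\varepsilon\sum_{k=k_0}^{k_1}\varrho^{2k}f_k$ with
$0<\varepsilon\le(1-\varrho^2)/2$. If $\sfd(x,y)=\varrho^{\,j}$, then $f_k(x)=f_k(y)$
for $k<j$. Hence $f(x)-f(y)\le\sfd^2(x,y)$, and
$\|f\|_\infty\le\varepsilon\varrho^{2k_0}/(1-\varrho^2)\le1$.

For $F=U_1$ we have $F^\circ(u)=1-\mathrm e^{-u}\ge u-u^2$ on $[-1,1]$. Using
\eqref{eq:dual} with the pair $(f,-f)$, we find
\[
 \E\,\GHK^2(\mu_n,\mu)\ge
 c_0\,\varepsilon\,n^{-1/2}\sum_{k=k_0}^{k_1}\varrho^{k(2-s/2)}
 -\frac{2\varepsilon^2\varrho^{4k_0}}{(1-\varrho^2)^2}.
\]
Both $\varrho^{4k_0}$ and $n^{-1/2}\varrho^{k_0(2-s/2)}$ are comparable to
$n^{-4/(s+4)}$. For $s=4$ the sum has $\asymp\log n$ equal terms. A sufficiently
small fixed $\varepsilon$ and \eqref{eq:equivalence} finish the proof.
\end{proof}

If $s<d$ and $b=2^d$, then $\varrho<1/2$, and this space is bi-Lipschitz equivalent
to the corner Cantor set of ratio $\varrho$ in $[0,1]^d$. Letting $s\uparrow d\le4$,
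we see that the exponent $4/(d+4)$ cannot be increased even if the constant in
the upper bound is allowed to depend on $\mu$. Taking $s=4$ and $d=5$ gives a
subset of $\R^5$ whose covering numbers are comparable to those of $[0,1]^4$, but
on which the worst-case error of the empirical measure is larger by a factor of
order at least $\log n$.

\end{document}
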